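\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}

\title{\textbf{Multiclass Logistic Regression:\\ The Minimax Regret}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For online logistic regression with $K$ classes, $d$ features, $n$ rounds and weight vectors of norm at most $B$, \citet{foster} gave an improper learner with regret $O(dK\log(e+Bn/(dK)))$. We replace this bound by the minimax rate. Our upper and lower bounds agree up to universal constants for all $n$, $K$ and $B$, all $d\ge2$, and all $\ell_p$ norms with $2\le p\le\infty$. The rate contains a regime that parameter counting misses: with many classes and large weights, regret is only \emph{doubly logarithmic} in $B$ when $d\ge3$, and \emph{triply logarithmic} when $d=2$. The learner for this regime aggregates over short descriptions in which a few sampled inputs are stored accurately and the weight vectors are described only combinatorially. The upper bounds extend to arbitrary norms, and all results extend to weighted labels.
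\end{abstract}

\section{Introduction}

Logistic regression is the standard model for predicting the probabilities of $K$ classes from $d$ features. In its online version, the learner competes over $n$ rounds with the best linear predictor whose $K$ weight vectors have norm at most $B$. For inputs of norm at most one, the main theorem of \citet{foster} gives an improper learner with regret at most
\begin{equation}\label{eq:old}
5dK\log\Big(e+\frac{Bn}{dK}\Big).
\end{equation}
For $K=2$ a bound of this form also follows from \citet{kakade}, and proper learners cannot attain it \citep{hazan}. Foster et al.\ complement \eqref{eq:old} with a lower bound $\Omega(d\log(B/(\sqrt d\log n)))$, valid for $K=2$ and $B=\Omega(\sqrt d\log n)$.

Later work has followed two lines. The first reduces computation, either at the price of a polynomial dependence on $B$ \citep{jez20,jez21,agarwal} or with regret of the same order \citep{digennaro}. The second sharpens the regret itself. \citet{shamir} and \citet{wu} identify the leading term $\frac d2\log n$ for binary labels. Shamir also treats growing dimension, and proves a multiclass lower bound of about $\frac{d(K-1)}2\log\frac n{dK}$ under an $\ell_\infty$ constraint. \citet{drmota1,drmota2} obtain precise asymptotics for large $B$ when labels are binary and the inputs are known in advance. To our knowledge, the joint dependence on $n$, $d$, $K$ and $B$ has remained open. In particular, it was not known whether all $dK$ parameters must cost $\log B$ each.

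This paper determines that dependence. For the Euclidean norm, $d\ge3$ and $n\ge K$, the minimax regret is within universal constant factors of
\[
\min\Big\{n\log K,\ \ A,\ \ dK\log K+n\log\Big(d+\frac An\Big)\Big\},
\qquad A=dK\log\Big(1+\frac Bd\sqrt{\frac nK}\Big).
\]
The first term comes from predicting uniformly, and the second is a refinement of \eqref{eq:old} by known techniques. The third term is new. It contains the parametric rate $A$ \emph{inside} a logarithm, so it grows only as $\log\log B$. We obtain it with a new learner (Theorem~\ref{thm:upper}) and prove that no further improvement is possible (Theorem~\ref{thm:main}). The latter theorem also covers $n<K$ and every $\ell_p$ norm with $p\ge2$. Section~\ref{sec:plane} settles $d=2$, where the rate is different. These results concern regret alone, and we make no claim of computational efficiency.

\subsection{Preliminaries}

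\paragraph{Notation.}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Throughout, $K\ge2$. Fix a norm $\|\cdot\|$ on $\R^d$ with dual $\|\cdot\|_\star$. Inputs lie in $\mathcal X=\{x:\|x\|_\star\le1\}$. Comparators lie in the set $\cW_B$ of $K\times d$ matrices whose rows satisfy $\|W_j\|\le B$. A known input bound $R$ is handled by replacing $B$ with $BR$. The softmax is $\sigma(z)_j=e^{z_j}/\sum_ke^{z_k}$ and the loss is $\ell(z,y)=-\log\sigma(z)_y$. The loss is convex in $z$, and its gradient $\sigma(z)-e_y$ has $\ell_1$ norm at most $2$.

\paragraph{Online multiclass logistic regression.}
In round $t$ the learner sees $x_t\in\mathcal X$, outputs $\hat z_t\in\R^K$, and then sees $y_t\in[K]$. Equivalently, it outputs a probability vector with positive entries. The minimax regret is
\[
\V(n,d,K,B)=\inf_{\text{learners}}\ \sup_{x_{1:n},\,y_{1:n}}\Big[\sum_{t=1}^n\ell(\hat z_t,y_t)-\inf_{W\in\cW_B}\sum_{t=1}^n\ell(Wx_t,y_t)\Big].
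\]
Learners are deterministic, which by convexity loses nothing. We write $\V_p$ when the norm is $\ell_p$ with $p\in[2,\infty]$, and $q\in[1,2]$ for the conjugate exponent.

\paragraph{Aggregation and covering.}
We use three standard facts.
\begin{itemize}
\item The loss is $1$-mixable. Hence, given $M$ strategies, the Aggregating Algorithm \citep{vovk} has cumulative loss within $\log M$ of the best one.
\item A subset of a ball of radius $r$ in a $D$-dimensional normed space has a $\rho$-net consisting of at most $(1+2r/\rho)^D$ of its points.
\item If the labels are random and each $x_t$ is a function of earlier labels, then the expected cumulative loss of any learner is at least the entropy of the label sequence.
\end{itemize}

\section{Optimal Rates for Online Logistic Regression}\label{sec:main}

The theorem of \citet{foster} allows weighted labels $y\in\R^K_+$ with $\|y\|_1\le L$ and loss $\sum_jy_j\ell(z,j)$. We begin by reducing this case to ordinary labels. All proofs appear in Appendix~\ref{app}.

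\begin{proposition}\label{prop:weights}
For any nonempty comparator set $\cW\subseteq\cW_B$, the minimax regret with weighted labels is exactly $L$ times the minimax regret with labels in $[K]$.
\end{proposition}

Next we record what parameter counting gives. Let $\nu=n/(dK)$ and define
\[
A_p=\begin{cases}
n\min\{B,\ \log(K/n)+d\log(1+B/d)\},& n\le K,\\[3pt]
dK\log\big(1+Bd^{-1/p}\min\{\nu^{1/2},\nu^{1-1/p}\}\big),& n\ge K.
\end{cases}
\]
The two expressions agree at $n=K$. The proof of the next bound uses the two-level scheme of \citet[Section 6]{foster}, which aggregates local learners over a cover.

\begin{proposition}\label{prop:param}
We have $\V_p\lesssim A_p$, and $\V\lesssim A_\infty$ for every norm. Moreover, for every norm and every $\cW\subseteq\cW_B$ of affine dimension $D\ge1$, some learner has regret $O\big(D\log(1+B\min\{n/D,\sqrt{n/D}\})\big)$ against $\cW$.
\end{proposition}

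To go further we must avoid spending $d\log B$ nats on each class. We will spend them only on a sample of $r$ inputs. The sample confines each weight vector to a polytope, and we name a simplex of this polytope that contains the vector. The cost of that name does not depend on $B$. The simplex yields an upper bound on the score of the class at every input. On an average round only $O(d^2K/(r+1))$ of these bounds are badly inflated, and a prediction rule that ignores the largest few pays only the logarithm of their number.

Here is the construction. Let $P\subset\R^d$ be a polytope given by a list of linear inequalities. A \emph{flag} of $P$ is a sequence $I_1,\dots,I_s$ of $0\le s\le d$ of these inequalities such that the faces
\[
F_i=\{v\in P: I_1,\dots,I_i\text{ are tight at }v\},\qquad 0\le i\le s,
\]
are nonempty. Its \emph{vertex set} consists of the lexicographically smallest points of $F_0,\dots,F_s$.

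Assume $B\ge1$. Fix a cube $\cC\supseteq\{w:\|w\|\le B\}$ and a $(1/B)$-net $\cN$ of $\mathcal X\setminus\{0\}$ in the dual norm, with $|\cN|\le(1+2B)^d$. Being finite, $\cN$ also covers $0$. Let $\bar x$ be a nearest point of $\cN$ to $x$, and set
\[
r=\min\Big\{K,\Big\lfloor\frac n{2d\log(2B+2)}\Big\rfloor\Big\}<n.
\]
A \emph{sketch} consists of:
\begin{enumerate}
\item points $\xi_1,\dots,\xi_r\in\cN$ and integers $b_1,\dots,b_r\in[-B,B+1]$;
\item for each class $j$, a vector $a^j\in\mathbb Z^r$ which, for some $w\in\R^d$, has the form
\begin{equation}\label{eq:pattern}
a^j_i=b_i+\#\{m\in\mathbb Z:0\le m<\lceil\log K\rceil,\ \ip{w,\xi_i}>b_i+m\};
\end{equation}
\item for each class $j$, a flag of $\{v\in\cC:\ip{v,\xi_i}\le a_i^j\text{ for all }i\le r\}$, with vertex set $S_j$.
\end{enumerate}

\begin{algo}\label{alg}
Run the Aggregating Algorithm over all sketches. On input $x$, a sketch predicts as follows.
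\begin{enumerate}
\item Compute $u_j=\max_{v\in S_j}\ip{v,\bar x}$ and sort the classes so that $u_{j_1}\ge\dots\ge u_{j_K}$.
\item For $i\in[K]$, let $\pi^{(i)}$ be the distribution on $\{j_i,\dots,j_K\}$ proportional to $e^{u_j}$.
\item Output the distribution $\pi$ proportional to $\sum_{i=1}^K\frac1{2i(i+1)}\big(e_{j_i}+\pi^{(i)}\big)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
For every norm and all $n,d\ge1$ and $B\ge1$, Algorithm~\ref{alg} has regret
\[
O\Big(dK\log(dK)+n\log\Big(2d+\frac{dK\log(2B)}n\Big)\Big).
\]
\end{theorem}

Our main result is that these bounds, together with uniform prediction, are optimal.

\begin{theorem}[Minimax rate]\label{thm:main}
For all $n\ge1$, $d\ge3$, $K\ge2$, $B>0$ and $p\in[2,\infty]$,
\[
\V_p(n,d,K,B)\asymp\Psi_p:=\min\Big\{n\log K,\ \ A_p,\ \ dK\log K+n\log\Big(d+\frac{A_p}n\Big)\Big\}.
\]
For every norm, $\V(n,d,K,B)\lesssim\Psi_\infty$.
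\end{theorem}

Thus $L\Psi_\infty$ is the best possible form of the theorem of \citet{foster} for $\cW_B$ under an arbitrary norm, and $L\Psi_2$ is its best possible Euclidean form.

The main new lower bound arranges $k$ classes on a regular polygon with an unknown center. Each query near the center reveals $\log k$ nats about its location. One polygon can hide only about $\log B$ nats, and there are $K/k$ polygons for every three coordinates. Balancing $n\log k$ against $(dK/k)\log B$ produces the double logarithm.

\begin{remark}
If $d\ge3$, $n\ge K$ and $B\ge d^3$, then $\V\asymp\Psi_\infty$ for \emph{every} norm. Indeed, John's theorem gives $\V(n,d,K,B)\ge\V_2(n,d,K,B/\sqrt d)$. Since $B\sqrt\nu\ge d^2$, the corresponding parametric term satisfies $dK\log(1+B\sqrt\nu/d)\gtrsim dK\log(1+B\sqrt\nu)\ge A_\infty$.
\end{remark}

\paragraph{Comparison with prior bounds.}
Take $d=3$, $n=\lceil K\log K\rceil$ and $K\le B\le e^K$. Then \eqref{eq:old} is of order $K\log B$, whereas
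\[
\V_2\asymp K\log K\cdot\log\Big(2+\frac{\log B}{\log K}\Big).
\]
At $B=K^{\log K}$ this is $K\log K\log\log K$. Every earlier bound known to us, including the trivial $n\log K$, is $\Omega(K\log^2K)$ there. For $K=2$, Theorem~\ref{thm:main} gives $\V_2\asymp\min\{n,\,d\log(1+B\sqrt n/d)\}$ for all $n$ and $B$. This closes the gap between the upper and lower bounds of \citet{foster}.

\paragraph{Relation to cuttings and containers.}
The simplices above belong to the bottom-vertex triangulation, whose use with random sampling goes back to \citet{clarkson} and \citet{cs}. Naming such a simplex cheaply by a chain of faces is the idea behind the halfspace containers of \citet{bkms}. We control the sampling error by the leave-one-out argument of \citet{gw}. What we add is a single sample shared by all classes, thresholds tied to the softmax normalizer, and a prediction rule that tolerates inflated scores.

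\section{Optimal Rates in the Plane}\label{sec:plane}

The polygon construction needs three dimensions. When $d=2$, which includes one feature with an intercept, classes with tied scores have collinear weight vectors. The regret is then smaller.

\begin{theorem}\label{thm:plane}
For all $n\ge1$, $K\ge2$, $B>0$ and $p\in[2,\infty]$,
\[
\V_p(n,2,K,B)\asymp\min\Big\{n\log K,\ \ A_p,\ \ K\log K+n\log\log\Big(16+\min\Big\{K,\frac{A_p}n\Big\}\Big)\Big\}.
\]
\end{theorem}

For instance, let $n\ge K\log K$ and $B\to\infty$. The regret per round is then of order $\log K$ in three dimensions, but only $\log\log(16+K)$ in two.

\section{Discussion}

We have determined the order of the minimax regret for $d\ge2$ and $p\ge2$. The case $d=1$, and general norms at small $B$, are covered only by our upper bounds. Unlike the learner of \citet{foster}, ours take the horizon and the input bound as parameters, and we have no polynomial-time implementation of them. Whether the bound of Theorem~\ref{thm:upper} can be attained efficiently is a natural next question.

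\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Propositions~\ref{prop:weights} and~\ref{prop:param}}

Nature can extend a sequence without lowering the regret by playing $x=0$ and a label of smallest predicted probability. Every comparator then loses $\log K$, and the learner loses at least as much. So a regret guarantee for $n$ rounds also holds for fewer rounds.

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Labels of the form $Le_j$ give the lower bound. For the upper bound, take a learner with regret at most $v$ for ordinary labels. Independently for each $t$, let $\tilde y_t=j$ with probability $y_{t,j}/L$, and let $\tilde y_t$ be blank otherwise. Let $\tilde z_t$ be the learner's prediction at $x_t$ after the earlier non-blank examples, and play $\hat z_t=\E\tilde z_t$. Assign loss zero to blank labels. By convexity and independence, for every $W$,
\[
\sum_t\big[\ell(\hat z_t,y_t)-\ell(Wx_t,y_t)\big]\le L\,\E\sum_t\big[\ell(\tilde z_t,\tilde y_t)-\ell(Wx_t,\tilde y_t)\big]\le Lv.\qedhere
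\]
\end{proof}

The next lemma is a standard mirror descent bound. We prove it to show that the constant does not depend on $p$.

\begin{lemma}\label{lem:md}
For vectors $g_t$ with $\|g_t\|_q\le\Gamma$, one can choose $u_t$ from $g_1,\dots,g_{t-1}$ so that $\sum_{t\le n}\ip{g_t,u_t-u}\le2U\Gamma n^{1/q}$ whenever $\|u\|_p\le U$.
\end{lemma}
\begin{proof}
Let $G=n\Gamma^q$, $\lambda=UG^{-1/p}$ and $\theta_t=-\sum_{s\le t}g_s$. Play $u_t=\lambda\,\mathrm{sgn}(\theta_{t-1})|\theta_{t-1}|^{q-1}$ coordinatewise. For $q\in[1,2]$ we have $|a+b|^q\le|a|^q+q\,\mathrm{sgn}(a)|a|^{q-1}b+2|b|^q$. Summing over coordinates and rounds gives $\sum_t\ip{g_t,u_t}\le\frac\lambda q(2G-\|\theta_n\|_q^q)$. By Young's inequality, $\ip{\theta_n,u}\le\lambda(G/p+\|\theta_n\|_q^q/q)$. The total is at most $2\lambda G=2U\Gamma n^{1/q}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:param}]
Measure matrices by their largest row norm. Let $\cW$ have affine dimension $D$. Suppose that for each $W^0\in\cW$ and $\rho>0$, some strategy has regret at most $4\rho D\alpha$ against the points of $\cW$ within distance $\rho$ of $W^0$. If $B\alpha\le1$, take $\rho=2B$ to get regret $8DB\alpha$. Otherwise aggregate over a net with $\rho=1/\alpha$ to get regret $D\log(1+4B\alpha)+4D$. Both are $O(D\log(1+B\alpha))$.

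For the local strategy we predict $(W^0+U_t)x_t$, where $U_t$ comes from Lemma~\ref{lem:md} applied to the gradients of the loss.

\emph{Any norm.} By John's theorem, the linear space parallel to $\cW$ has a Euclidean norm that lies between $1$ and $\sqrt D$ times the matrix norm. Lemma~\ref{lem:md} with exponent $2$, $U=\rho\sqrt D$ and $\Gamma=2$ gives regret $4\rho\sqrt{Dn}$. The choice $U_t=0$ gives $2\rho n$. So $\alpha=\min\{n/D,\sqrt{n/D}\}$ is admissible.

\emph{The $\ell_p$ norm, $D=dK$.} The gradient $(\sigma(\hat z_t)-e_{y_t})x_t^\top$ has entrywise $\ell_q$ and $\ell_2$ norms at most $2$. The matrix $W-W^0$ has entrywise $\ell_p$ norm at most $\rho K^{1/p}$ and $\ell_2$ norm at most $\rho d^{-1/p}\sqrt D$. Lemma~\ref{lem:md} gives the bounds $4\rho Dd^{-1/p}\nu^{1-1/p}$ and $4\rho Dd^{-1/p}\nu^{1/2}$, respectively.

It remains to treat $\cW_B$ when $n\le K$, for any norm. Uniform prediction has regret at most $2Bn$. This suffices if $B\le d$, since then $d\log(1+B/d)\asymp B$. Suppose $B>d$, and let $J$ be a set of $n$ classes containing all the labels. Replace the rows of $W$ outside $J$ by their average. This keeps $W$ in $\cW_B$ and, by Jensen's inequality, increases no loss. Now round the at most $n+1$ distinct rows to a net of radius $d$, which costs at most $2dn$. Aggregating over $J$ and the rounded rows gives regret at most
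\[
n\log(eK/n)+(n+1)d\log(1+2B/d)+2dn\lesssim n\big(\log(K/n)+d\log(1+B/d)\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:flag}
Let $H_1,\dots,H_n$ be closed halfspaces containing a point $w\in\cC$. For $T\subseteq[n]$ let $P(T)=\cC\cap\bigcap_{t\in T}H_t$. One can choose a flag of each $P(T)$, with vertex set $S(T)$, so that $w\in\operatorname{conv}S(T)$ and, for uniformly random $T$ of size $r<n$,
\[
\E\,\#\{t:S(T)\not\subseteq H_t\}\le\frac{3d^2n}{r+1}.
\]
\end{lemma}
\begin{proof}
Fix an order on all $n+2d$ inequalities. Start from $F_0=P(T)$ and $w_0=w$. At step $i$, let $v_i$ be the lexicographic minimum of $F_i$, and stop if $v_i=w_i$. Otherwise let $w_{i+1}$ be the last point in $F_i$ of the ray from $v_i$ through $w_i$. Let $I_{i+1}$ be the first inequality of $P(T)$ that is tight at $w_{i+1}$ and violated further along the ray. This defines $F_{i+1}\ni w_{i+1}$. The inequality $I_{i+1}$ is strict at $v_i$, so $\dim F_{i+1}<\dim F_i$, and we stop at some step $s\le d$. Since $w_i$ lies between $v_i$ and $w_{i+1}$, we have $w\in\operatorname{conv}\{v_0,\dots,v_s\}$.

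We claim that $S(T\setminus\{t\})\ne S(T)$ for at most $3d^2$ indices $t\in T$. Let $C_i$ be the set of points of $\cC$ at which $I_1,\dots,I_i$ are tight and which precede $v_i$ lexicographically. It is convex and disjoint from $\bigcap_{t\in T}H_t$. By Helly's theorem, some subfamily of at most $d+1$ of the sets $C_i$ and $H_t$, $t\in T$, has empty intersection. The subfamily includes $C_i$, because the halfspaces share $w$. Hence $C_i$ is disjoint from $\bigcap_{t\in T_i}H_t$ for some $T_i\subseteq T$ with $|T_i|\le d$.

Suppose $t$ lies in no $T_i$ and indexes none of $I_1,\dots,I_s$. We check by induction that the run on $T\setminus\{t\}$ is unchanged. Its $i$th face contains $F_i$ and misses $C_i$, so its minimum is $v_i$. The ray is therefore the same, and it is still stopped at $w_{i+1}$, first by $I_{i+1}$. We have excluded at most $d(d+1)+d\le3d^2$ indices, which proves the claim.

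Finally, draw a uniform set $T'$ of size $r+1$ and a uniform $t\in T'$, and put $T=T'\setminus\{t\}$. Since $S(T')\subseteq H_t$, the event $S(T)\not\subseteq H_t$ implies $S(T)\ne S(T')$. It thus has probability at most $3d^2/(r+1)$. Given $T$, the index $t$ is uniform outside $T$, and indices inside $T$ are never counted. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Counting sketches.} By Sauer's lemma, $N$ open halfspaces in $\R^d$ give rise to at most $(N+1)^d$ membership patterns. We apply this to \eqref{eq:pattern} with $N=r\lceil\log K\rceil$. Each polytope has at most $(r+2d+1)^d$ flags. So the number $M$ of sketches satisfies
\begin{equation}\label{eq:count}
\begin{aligned}
\log M&\le r(d+1)\log(2B+2)+dK\log(r\lceil\log K\rceil+1)+dK\log(r+2d+1)\\
&\le n+O(dK\log(dK)).
\end{aligned}
\end{equation}

\emph{A good sketch.} Fix the data and $W\in\cW_B$. Put $z_t=W\bar x_t$, so that $\ell(z_t,y_t)\le\ell(Wx_t,y_t)+2$. Define
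\[
Z_t=\sum_je^{z_{t,j}},\qquad b_t=\lceil\log(Z_t/K)\rceil\in[-B,B+1],\qquad a_{t,j}=\max\{b_t,\lceil z_{t,j}\rceil\}.
\]
Since $z_{t,j}\le b_t+\log K$, the number $a_{t,j}$ has the form \eqref{eq:pattern} with $w=W_j$ and the pair $(\bar x_t,b_t)$. Also
\begin{equation}\label{eq:mass}
\sum_je^{a_{t,j}}\le Ke^{b_t}+eZ_t\le2eZ_t.
\end{equation}
For each $j$, apply Lemma~\ref{lem:flag} to $W_j$ and the halfspaces $\{v:\ip{v,\bar x_t}\le a_{t,j}\}$, using the same random set $T$ for all classes. The pairs $(\bar x_t,b_t)_{t\in T}$, the thresholds $(a_{t,j})_{t\in T}$ and the resulting flags form a sketch. Its scores satisfy $u_{t,j}\ge z_{t,j}$, because $W_j\in\operatorname{conv}S_j$. Let $c_t=\#\{j:u_{t,j}>a_{t,j}\}$. Summing the lemma over $j$, we can fix $T$ so that
\begin{equation}\label{eq:conflict}
\frac1n\sum_tc_t\le\frac{3d^2K}{r+1}\le3d^2\max\Big\{1,\frac{2dK\log(2B+2)}n\Big\}.
\end{equation}
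This sketch depends on the whole sequence. That is allowed, since the algorithm competes with every sketch.

\emph{Its loss.} Fix $t$. The sum of the $K-c_t$ smallest values $e^{u_{t,j}}$ is at most the sum over the $K-c_t$ classes with $u_{t,j}\le a_{t,j}$. By \eqref{eq:mass} it is at most $2eZ_t$. Therefore
\begin{equation}\label{eq:trim}
\pi^{(i)}(y)\ge\frac{\sigma(z_t)_y}{2e}\qquad\text{whenever }i>c_t\text{ and }y\in\{j_i,\dots,j_K\}.
\end{equation}
If $y_t$ is among $j_1,\dots,j_{c_t}$, then $\pi(y_t)\ge1/(2c_t(c_t+1))$. Otherwise \eqref{eq:trim} applies with $i=c_t+1$. In both cases $\pi(y_t)\ge\sigma(z_t)_{y_t}/(4e(c_t+2)^2)$. Here we used that the vector normalized in step 3 has mass at most one. By Jensen's inequality, the regret against $W$ is at most
\[
\log M+2n+n\log(4e)+2n\log\Big(2+\frac1n\sum_tc_t\Big).
\]
Substituting \eqref{eq:count} and \eqref{eq:conflict} finishes the proof.
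\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The value $\V_p$ is nondecreasing in $n$, $d$ and $B$. It also satisfies
\begin{equation}\label{eq:sum}
\V_p(sn,sd,K,s^{1/p}b)\ge s\,\V_p(n,d,K,b),
\end{equation}
because nature can play $s$ games in succession on disjoint blocks of coordinates and concatenate the comparators. \citet{foster} use the same device with binary searches. We apply it to four constructions. The first is classical in spirit.

\begin{lemma}\label{lem:one}
Let $\kappa=\min\{n,K\}$ and $0<b\le1$. Then $\V_p(n,1,K,b)\gtrsim\kappa\log(1+b\sqrt{n/\kappa})$.
\end{lemma}
\begin{proof}
All inputs equal $1$. Let $N_j$ be the count of label $j$, and put $\zeta=b\sqrt{n/\kappa}$.

First draw labels independently and uniformly, so the learner's expected loss is at least $n\log K$. Take $W_j=a\,\mathrm{sgn}(N_j-n/K)$ with $a=\min\{b,\frac14\sqrt{\kappa/n}\}$. By Hoeffding's lemma this comparator loses at most $n\log K-a\sum_j|N_j-n/K|+na^2/2$. Each $N_j$ has variance $v\ge n/(2K)$ and fourth central moment at most $v+3v^2$. H\"older's inequality gives
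\[
\E|N_j-n/K|\ge\frac v{\sqrt{1+3v}}\ge\frac{\sqrt{n\kappa}}{4K}.
\]
The expected regret is thus at least $a\sqrt{n\kappa}/8=\frac\kappa8\min\{\zeta,\frac14\}$, which suffices if $\zeta\le100$.

If $\zeta>100$, play $mK$ rounds with $m=\lfloor n/K\rfloor$. A learner defines a distribution on label sequences, so its regret is at least the logarithm of the sum of their maximum likelihoods \citep{shtarkov}. Consider the counts $N_j=m+a_j-a_{j-1}$, where $a_0=a_K=0$ and the other $a_j$ are integers in $[0,bm/2]$. There are at least $(bm/2)^{K-1}$ such vectors, and $W_j=\log(N_j/m)$ lies in $[-b,b]$. By Stirling's bounds and the AM--GM inequality, each vector contributes at least
\[
\frac{(mK)!}{\prod_jN_j!}\prod_j\Big(\frac{N_j}{mK}\Big)^{N_j}\ge\frac{\sqrt{mK}}{\prod_j(e\sqrt{N_j})}\ge e^{-K}m^{-(K-1)/2}.
\]
The regret is at least $(K-1)\log(b\sqrt m/2)-K\ge\frac K2(\log(\zeta/3)-2)\gtrsim K\log(1+\zeta)$.
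\end{proof}

\begin{lemma}\label{lem:few}
If $n\le K$ and $d\ge2$, then $\V_p(n,d,K,B)\gtrsim\min\{n\log K,A_p\}$.
\end{lemma}
\begin{proof}
Let $X_1=\min\{B,\log(K/n)\}$ and $X_2=\min\{\log K,d\log(1+B/d)\}$. The target is at most $n(X_1+X_2)$. Both $X_i$ are at most $B$, and Lemma~\ref{lem:one} gives $\V_p\gtrsim n\min\{B,1\}$. It therefore suffices to prove $\V_p\ge n(cX_i-3)$ for $i=1,2$ and a universal $c>0$.

For $X_1$, use $x_t=e_1$ and independent uniform labels. Give the row $Be_1$ to each class that appears and zero to the others. The comparator loses at most $\log(n+Ke^{-B})$ per round, so $\V_p\ge n(X_1-\log2)$.

For $X_2$, let $m=\lfloor d/2\rfloor$ and $Q=\lceil(1+B/d)^{1/4}\rceil\ge2$. By the Chernoff bound, a Hamming ball of radius $m/4$ occupies at most a fraction $e^{-m\,\mathrm{kl}(3/4\|1/Q)}\le Q^{-m/8}$ of $\mathbb Z_Q^m$. Greedy selection gives $M\ge Q^{m/8}$ words at pairwise distance more than $m/4$. Map a word $a$ to
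\[
\xi_a=\big(\cos(2\pi a_i/Q),\sin(2\pi a_i/Q)\big)_{i\le m}.
\]
Then $\|\xi_a\|_p\le m^{1/p}$ and $\|\xi_a\|_q\le2m^{1/q}$. Since $1-\cos(2\pi/Q)\ge8/Q^2$, distinct selected words satisfy $\ip{\xi_a,\xi_a-\xi_{a'}}\ge2m/Q^2$.

Let $a(1),\dots,a(K)$ cycle through the selected words, and let $y_1,\dots,y_K$ be a uniform permutation of $[K]$. Set $x_t=\xi_{a(t)}/(2m^{1/q})$ and $W_{y_t}=B\xi_{a(t)}/m^{1/p}$, and play the first $n$ rounds. The labels have entropy at least $\frac nK\log K!\ge n(\log K-1)$. The comparator loses at most $\log(K/M+1+Ke^{-B/Q^2})$ per round. Hence
\[
\V_p\ge n\big(\min\{\log K,\log M,B/Q^2\}-3\big).
\]
Finally, $\log M\ge\frac d{96}\log(1+B/d)$ and $B/Q^2\ge B/(4\sqrt{1+B/d})\ge\frac d4\log(1+B/d)$.
\end{proof}

\paragraph{Setup for large weights.}
Let $b\ge K^{20}$ and let $2\le k\le K$ be an integer. Put
\begin{equation}\label{eq:setup}
G=\Big\lfloor\frac Kk\Big\rfloor,\qquad h=\Big\lfloor\frac{\log b}{8\log k}\Big\rfloor,\qquad\text{so that}\quad k^{2h}\le b^{1/4},\quad Gh\ge\frac{K\log b}{32k\log k}.
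\end{equation}
Index $Gk$ of the classes by pairs $(g,j)\in[G]\times[k]$, and call $g$ the group. The remaining classes get the zero row.

In the next two lemmas, rows have $\ell_1$ norm at most $12K^2$, inputs have $\ell_1$ norm at most $5K$, and the true label outscores every other class by at least $k^{-2h-2}$. Multiply the rows by $b/(12K^2)$ and divide the inputs by $5K$. The instance becomes feasible for every $p$, with margin at least $b^{3/4}/(60K^5)\ge K^4$. The comparator then loses at most $Ke^{-K^4}<0.01$ per round.

\begin{lemma}\label{lem:polygon}
In this setup, $\V_p(n,3,K,b)\gtrsim\min\{n\log k,(K/k)\log b\}$. For $k=2$ the same holds in dimension two.
\end{lemma}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $\omega$ be the rotation by $2\pi/k$, viewed as a complex number, and let $\eps=k^{-2}$. For each group $g$, draw $j_1,\dots,j_h$ independently and uniformly from $[k]$, and set
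\[
u_m=4g-\sum_{1\le i<m}\eps^i\omega^{j_i},\qquad o_g=u_{h+1}.
\]
Group $g$ occupies $h$ rounds. Its $m$th round has input $(u_m,1)$ and label $(g,j_m)$. Class $(g,j)$ has site $c=o_g+\omega^j$ and row $(2c,-|c|^2)$. Zero rows correspond to the site $0$. The score of $c$ at $(u,1)$ is $|u|^2-|u-c|^2$. All points have modulus at most $4G+4/3\le8K/3$, which gives the norm bounds.

Write $u_m-o_g=\eps^m(\omega^{j_m}+\xi)$ with $|\xi|\le4\eps/3$. For $j\ne j_m$, the true label outscores $(g,j)$ by
\[
2\ip{u_m-o_g,\ \omega^{j_m}-\omega^j}\ge2\eps^m(8\eps-8\eps/3)\ge\eps^{h+1}.
\]
The sites of group $g$ are within $4/3$ of $u_m$, and all other sites are at distance at least $7/3$. So the margin condition holds. Each round has entropy $\log k$, and we stop after $\min\{n,Gh\}$ rounds. For $k=2$ all points are real, so one coordinate can be dropped.
\end{proof}

\begin{lemma}\label{lem:rank}
In the same setup, $\V_p(n,2k+2,K,b)\gtrsim\min\{n\log k,kK\log b\}$.
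\end{lemma}
\begin{proof}
Draw independent uniform permutations $\phi_{g,i,m}$ of $[k]$ for $(g,i,m)\in[G]\times[k]\times[h]$. Define
\[
\theta_{g,j,i}=\sum_{m=1}^h\frac{k-\phi_{g,i,m}^{-1}(j)}{(2k)^m}\in[0,\tfrac12),\qquad
W_{(g,j)}=\big((\theta_{g,j,i})_{i\le k},\ e_j,\ 2g,\ -g^2\big).
\]
For each $(g,i)$, play the phases $m=1,\dots,h$ in order, each with $k$ rounds. Round $s$ of phase $m$ has label $(g,\phi_{g,i,m}(s))$ and input $(e_i,-\tau,g,1)$. Here $\tau_j=1$ if $(g,j)$ has already been a label in this phase. Otherwise $\tau_j$ is the sum of the first $m-1$ terms of $\theta_{g,j,i}$. The input is a function of earlier labels, and the norm bounds hold.

Class $(g',j)$ has score $g^2-(g-g')^2+\theta_{g',j,i}-\tau_j$. The true label scores at least $g^2$. Other groups, zero rows, and earlier labels of the phase score at most $g^2-\frac12$. Among the remaining classes, the true label has the largest $m$th digit, and the later digits contribute less than $\frac12(2k)^{-m}$. The margin is thus at least $\frac12(2k)^{-h}\ge k^{-2h-2}$.

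The first $s$ labels of a phase have entropy at least $\frac sk\log k!\ge\frac s2\log k$. We stop after $\min\{n,Ghk^2\}$ rounds and use \eqref{eq:setup}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A=A_p$ and $\beta=Bd^{-1/p}$.

\emph{Upper bound.} Uniform prediction gives $n\log K$, and Proposition~\ref{prop:param} gives $A$. The third term matters only if $n>dK$. In that case $dK\log d\le n\log d$ and $A\ge dK\log(1+\beta)$. With $B'=\max\{B,1\}\le d(1+\beta)$ we get
\begin{equation}\label{eq:convert}
\frac{dK\log(2B')}n\le\log(2d)+\frac An.
\end{equation}
Theorem~\ref{thm:upper} with radius $B'$ now gives the third term. The same argument with $p=\infty$ applies to any norm.

The first three cases of the lower bound use only $d\ge2$.

\emph{Case 1: $n\le K$.} This is Lemma~\ref{lem:few}.

\emph{Case 2: $K<n\le dK$.} Let $m=n/K$ and $s=\lfloor\min\{m,d/2\}\rfloor\in[m/4,m]$. Use \eqref{eq:sum} with $s$ blocks, each with $K$ rounds, radius $Bm^{-1/p}$ and dimension $\lfloor d/s\rfloor\ge\max\{2,d/(2m)\}$. Since $x\log(1+b/x)$ increases in $x$, Lemma~\ref{lem:few} gives
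\[
\V_p\gtrsim n\min\Big\{\log K,\ \frac dm\log\Big(1+\frac{Bm^{1-1/p}}d\Big)\Big\}=\min\{n\log K,A\}.
\]

For $n>dK$, Lemma~\ref{lem:one} on $d$ blocks and Case 2 at horizon $dK$ give, respectively,
\begin{equation}\label{eq:two}
\V_p\gtrsim dK\log(1+\min\{\beta,1\}\sqrt\nu),\qquad \V_p\gtrsim dK\min\{\log K,\log(1+\beta)\}.
\end{equation}

\emph{Case 3: $n>dK$ and $\beta\le\max\{K^{20},\nu\}$.} If $\beta\le1$, the first bound in \eqref{eq:two} is $A$. Otherwise $A\le dK\log(1+\beta)+dK\log(1+\sqrt\nu)$, and \eqref{eq:two} shows that both summands are $O(\V_p)$.

\emph{Case 4: $n>dK$ and $\beta>\max\{K^{20},\nu\}$.} Now $A\asymp dK\log\beta$, and \eqref{eq:two} gives $\V_p\gtrsim dK\log K$. Lemma~\ref{lem:polygon} with $b=\beta$ on $\lfloor d/3\rfloor$ blocks gives
\begin{equation}\label{eq:poly}
\V_p\gtrsim\min\{n\log k,\ A/k\}\qquad(2\le k\le K).
\end{equation}
We also have
\begin{equation}\label{eq:dim}
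\V_p\gtrsim\min\{n\log K,\ A,\ n\log d\}.
\end{equation}
For $d\le5$ this follows from \eqref{eq:poly} with $k=2$. For $d\ge6$, apply Lemma~\ref{lem:rank} with $k=\min\{K,\lfloor d/2\rfloor-1\}$ on $\lfloor d/(2k+2)\rfloor$ blocks.

If $A/n\le d^2$, use \eqref{eq:dim}. Otherwise use \eqref{eq:poly} with $k=\min\{K,\lfloor\sqrt{A/n}\rfloor\}$, for which $A/k\ge n\log k$. Either way, $\V_p\gtrsim\min\{n\log K,A,n\log(d+A/n)\}$. Adding $\V_p\gtrsim dK\log K$ completes the proof.
\end{proof}

\subsection{Details from Section~\ref{sec:plane}}

We use two published results.
\begin{itemize}
\item $N$ real polynomials of degree at most two in $D\le N$ variables have at most $(8eN/D)^D$ sign patterns without zeros \citep{warren}.
\item Given $K$ points in the plane with no three collinear, and $i<K/2$, at most $iK$ nonempty subsets of size at most $i$ can be cut off by a line \citep{ag}.
\end{itemize}
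Consider the coordinates of the differences $W_a-W_b$ and the determinants of pairs of differences, omitting those that vanish identically. Call $W$ \emph{generic} if none of these polynomials vanishes and no two scores are tied at a point of $\cN$. Generic matrices are dense in $\cW_B$, so it suffices to compete with them. The next lemma is an online version of a planar shallow cutting \citep{matousek}.

\begin{lemma}\label{lem:shallow}
Let $d=2$. There is a family of $e^{O(n+K\log K)}$ online rules, each ordering the classes after seeing $x_t$, with the following property. For every generic $W$ and every input sequence, one rule places the class with the $s$th largest score in $W\bar x_t$ in position at most $6s$, for all $s$ and $t$.
\end{lemma}
\begin{proof}
As the angle of the input runs through $[0,2\pi)$, the ranking of the scores changes by $K(K-1)$ swaps of adjacent positions. The signs of the $O(K^4)$ polynomials above determine the initial ranking and the order of the swaps. By Warren's bound there are $K^{O(K)}$ possible sequences of rankings.

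A given set is the top-$j$ set on at most one arc of directions. Hence distinct swaps between positions $j$ and $j+1$ create distinct top-$j$ sets. By the Alon--Gy\H{o}ri bound, at most $2iK$ swaps have $j\le i$; for $i\ge K/2$ this is trivial. For each power of two $i\le K/2$, some position $j\in[i,2i)$ therefore has at most $4K$ swaps. Cut $[0,2\pi)$ at every $i$th swap at the first such position. Over all $i$, this produces at most $8K+1$ intervals.

Within one interval, at most $3i$ classes ever have rank at most $i$, for each such $i$. Order the classes by their best rank in the interval. Given a class of current rank $s$, let $i<2s$ be the least power of two with $i\ge s$. The class has position at most $3i$ if $i\le K/2$, and at most $K<2i$ otherwise. These orderings depend only on the sequence of rankings.

It remains to locate $\bar x_t$. If its interval was visited before, that interval contains the nearest earlier angle weakly to the left or weakly to the right. A rule is therefore specified by the sequence of rankings, a word in $\{\text{left},\text{right},\text{new}\}^n$, and a list of the intervals in order of first visit. A rule whose instructions cannot be followed outputs an arbitrary order. There are at most $K^{O(K)}3^n(8K+1)!$ rules.
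\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Write $A=A_p$, $\beta=2^{-1/p}B$ and $\zeta=\min\{K,A/n\}$.

\emph{Upper bound.} Only the third term, for $n>2K$, needs proof. Use radius $\max\{B,1\}$ and aggregate over pairs of a sketch and a rule from Lemma~\ref{lem:shallow}. This costs $O(n+K\log K)$. Let $\hat s(y)$ be the position of $y$ under the rule. The pair predicts the distribution $\pi$ proportional to
\[
\sum_{m\ge0:\,2^m\le K}\frac{\pi^{(2^m)}}{(m+1)^2}+\sum_{i=1}^K\frac{e_{j_i}}{i^2}+\sum_{y=1}^K\frac{e_y}{\hat s(y)\log^2(1+\hat s(y))},
\]
a vector of mass $O(1)$. Take the good sketch from the proof of Theorem~\ref{thm:upper} and the good rule. Fix $t$, and put $m=\lceil\log_2(c_t+1)\rceil$ and $\gamma=\sigma(z_t)_{y_t}$. Write $y_t=j_i$. We claim that $\pi(y_t)\gtrsim\gamma/(m+1)^2$.
\begin{itemize}
\item If $i\ge2^m$, this follows from the first sum and \eqref{eq:trim}.
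\item If $i<2^m$ and $\gamma\le4^{-m}$, it follows from the second sum.
\item If $\gamma>4^{-m}$, then $y_t$ has true rank at most $1/\gamma$. So $\hat s(y_t)\le6/\gamma<6\cdot4^m$, and the claim follows from the third sum.
\end{itemize}
The excess loss in round $t$ is thus $O(\log\log(16+c_t))$. By \eqref{eq:conflict}, \eqref{eq:convert} and $c_t\le K$, the average of $c_t$ is $O(1+\zeta)$. Jensen's inequality gives the bound.

\emph{Lower bound.} Cases 1--3 in the proof of Theorem~\ref{thm:main} give $\V_p\gtrsim\min\{n\log K,A\}$. In the remaining case $\beta>K^{20}$, $A\asymp K\log\beta$ and $\V_p\gtrsim K\log K$. Lemma~\ref{lem:polygon} with $k=2$ gives $\V_p\gtrsim\min\{n,A\}$. This suffices unless $\zeta$ exceeds a large universal constant, which we now assume. Use \eqref{eq:setup} with $b=\beta$ and $k=\lfloor\zeta^{1/3}\rfloor$. Then $Gh\gtrsim n\zeta/(k\log k)$, so $Gh\ge n$.

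Let $\eps=k^{-2}$ and $H=\sum_{j\le k}1/j$. For each group $g$, draw $j_1,\dots,j_h\in[k]$ independently with probabilities $1/(jH)$, and set
\[
u_m=g+\sum_{1\le i<m}\frac{\eps^i}{j_i}\in[g,g+\tfrac13],\qquad o_g=u_{h+1},\qquad W_{(g,j)}=\eps^{-h}\big(j+12Kg,\ -jo_g-6Kg^2\big).
\]
Round $m$ of group $g$ has input $\eps^{h-m}(u_m,1)$ and label $(g,j_m)$. Inputs have $\ell_1$ norm at most $2K$, and rows at most $6K^3k^{2h}$. The product of these bounds is at most $\beta$, so a rescaling that preserves the scores makes the instance feasible.

Subtract $6K\eps^{-m}(2gu_m-g^2)$ from all scores in this round. Class $(g',j)$ then has score
\[
\eps^{-m}\Big[j(u_m-o_{g'})-6K\big((u_m-g')^2-(u_m-g)^2\big)\Big].
\]
For $g'\ne g$ the bracket is at most $K-2K$, so the score is at most $-K$. Zero rows also score at most $-K$. For $g'=g$ the score is $-j\delta$, where $\delta=\eps^{-m}(o_g-u_m)\in[1/j_m,2/j_m]$. The comparator therefore loses at most
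\[
2+\log(1/\delta+Ke^{-K})\le3+\log j_m.
\]
The label has entropy $\E\log j_m+\log H$. Over $n$ rounds the expected regret is at least $n(\log\log k-3)\gtrsim n\log\log(16+\zeta)$. Adding $\V_p\gtrsim K\log K$ completes the proof.
\end{proof}

\end{document}
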